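\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{Exact Error Asymptotics for Ebit-Assisted Quantum Codes\\ of Fixed Dimension on the Depolarizing Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An entanglement-assisted quantum error-correcting (EAQEC) code sends $k$ qubits through $n$ uses of a noisy channel with the help of shared ebits. We study the least block error probability on the depolarizing channel, for fixed $k$ and fixed noise parameter $0<p<3/4$, as $n\to\infty$. The encoder and decoder are arbitrary and may use any finite number of ebits. We prove a lower bound with an explicit leading constant, and we construct codes that meet it asymptotically whenever $(4^k-1)/3$ divides $n$, which includes every $n$ when $k=1$. At these lengths the optimum is asymptotically $\kappa(p)$ times the optimum for Clifford encoders, where $\kappa(p)<1$ tends to $1/2$ as $p\to0$ and to $\pi/4$ as $p\to3/4$. Finally, for $k=1$ we find the asymptotic optimum among unitary encoders with $n-1$ ebits, for both odd and even $n$. The repetition codes of Lai, Brun, and Wilde miss it by the factor $\kappa(p)$, and we attain it by inserting non-Clifford gates between two levels of repetition encoding.
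\end{abstract}

\section{Introduction}

Shared entanglement allows a sender and receiver to turn any classical linear quaternary code into a quantum code \cite{BDH}. The simplest examples are the entanglement-assisted (EA) repetition codes, which encode one qubit into $n$ with the help of $n-1$ ebits. Lai and Brun constructed them with distance $n$ for odd $n$ \cite{LB}. Lai, Brun, and Wilde constructed them with distance $n-1$ for even $n$ and showed that no stabilizer code with the same resources has larger distance \cite{LBW}.

Ref.~\cite{LBW} also contains two general bounds for stabilizer EAQEC codes. Its Plotkin bound says that the distance is at most
\begin{equation}\label{eq:D}
D=\frac{3nM}{4(M-1)},\qquad M=4^k .
\end{equation}
Its weight enumerator bound says that a maximal-entanglement code with $B_w$ nontrivial logical operators of weight $w$ has block error probability
\begin{equation}\label{eq:LBW}
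P_B\le\sum_wB_w\gamma^w,\qquad \gamma=2\sqrt{p(1-p)/3}+2p/3,
\end{equation}
on the depolarizing channel. We ask how small $P_B$ can be when the stabilizer assumption is dropped.

Several earlier results bear on this question. Non-stabilizer EAQEC codes are constructed in Refs.~\cite{SHB,DN}. Entanglement can raise the probability of sending a bit correctly through one use of a classical channel \cite{Prev}. The error exponent for a fixed number of classical messages is known without assistance \cite{SGB}, and the zero-rate exponent is known with non-signalling assistance \cite{Uml}. The closest tools come from hypothesis testing. Building on Nussbaum and Szko{\l}a \cite{NS}, Cheng and Liu showed that a harmonic-mean quantity determines the error in discriminating two given states to within a factor of two, and a fixed number of given states to within a constant factor \cite{CL}; see also Refs.~\cite{LL,Nur}. A factor of two is too coarse to compare general codes with stabilizer codes, because the difference turns out to be smaller than that.

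Our results hold for fixed $k$ and fixed $0<p<3/4$, as $n\to\infty$. The shared resource is any finite number of ebits; other shared states are not covered. Put
\begin{equation}\label{eq:En}
E_n=\frac{M-1}{2}\,\frac{\gamma^D}{\sqrt D},
\end{equation}
and let $C_H<C_G$ be the functions of $p$ defined in (\ref{eq:const}) below.

\begin{itemize}
\item We prove that every code has $P_B\ge(1-o(1))C_HE_n$, and that every code with a Clifford encoder has $P_B\ge(1-o(1))C_GE_n$. The first bound comes from a converse to (\ref{eq:LBW}) for arbitrary encoders. The main step is to show that the contributions of different logical errors add up, whatever the encoder does.

\item We show that both bounds are asymptotically attained when $(M-1)/3$ divides $n$. At these lengths non-Clifford encoders therefore reduce the optimal error by exactly the factor $\kappa(p)=C_H/C_G$ in the limit. For example, $\kappa(0.01)\approx0.55$ and $\kappa(0.1)\approx0.65$.

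\item For $k=1$ and unitary encoders with $n-1$ ebits, we show that the optimum is asymptotic to $C_HE_n$ for odd $n$ and to $\frac13(2+\gamma^{-1})C_HE_n$ for even $n$. Our codes have the same length, entanglement, and weight enumerator as the repetition codes of Refs.~\cite{LB,LBW}, and asymptotically $\kappa(p)$ times their error. A number of non-Clifford encoding gates independent of $n$ suffices to come within any fixed factor of the optimum.
\end{itemize}

Section~\ref{sec:prelim} fixes the model and the constants. Section~\ref{sec:enum} defines the weight enumerator of a general code. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:codes} constructs the codes that meet them. Section~\ref{sec:disc} lists the questions that remain open.

\section{Preliminaries}\label{sec:prelim}

Throughout, $k\ge1$ and $0<p<3/4$ are fixed. The letter $C$ denotes positive constants that depend only on $k$ and $p$. All $o(\cdot)$ terms refer to $n\to\infty$ and are uniform over codes.

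We label the Pauli matrices $I,X,Y,Z$ by the group $\Sigma=\mathbb Z_2^2$ and write $P_a$ for the Pauli operator labelled by $a\in\Sigma^n$. Hamming weight and distance are $\wt(a)$ and $d(a,b)$. Put
\[
p_0=1-p,\qquad p_1=p/3,\qquad r=p_0/p_1>1,\qquad W(y|a)=p_0^{\,n-d(y,a)}p_1^{\,d(y,a)} .
\]
Then $n$ uses of the depolarizing channel apply $P_e$ with probability $W(e|0)$, and $\gamma=2\sqrt{p_0p_1}+2p_1$.

A \emph{code} consists of a finite number $c$ of ebits $\ket\Phi$, an encoding channel from Alice's $k+c$ qubits to $n$ qubits, and a decoding channel from Bob's $n+c$ qubits to $k$ qubits. Bob's halves of the ebits are noiseless. The \emph{block error probability} $P_B$ is one minus the entanglement fidelity of the resulting $k$-qubit channel. For a stabilizer code with syndrome decoding, this is the probability of a logical error.

A code is \emph{Clifford} if its encoder appends qubits in the state $\ket0$, applies a Clifford unitary, and possibly discards qubits. Its decoder is arbitrary. This class contains all the codes of Refs.~\cite{BDH,LB,LBW}. A code is \emph{unitary} if $c=n-k$ and its encoder is a unitary operator $U$. Its logical operators are then $\bar P_m=U(P_m\otimes I)U^\dagger$ for $m\in\Sigma^k$.

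For words $a,b$ at distance $w$, define
\[
G(w)=\sum_y\min\{W(y|a),W(y|b)\},\qquad
H(w)=\sum_y\frac{W(y|a)W(y|b)}{W(y|a)+W(y|b)} .
\]
Let $\ell_y(a,b)=d(y,a)-d(y,b)$, so that $W(y|b)=r^{\ell_y(a,b)}W(y|a)$. If $y$ has the distribution $\gamma^{-w}\sqrt{W(y|a)W(y|b)}$, then $\ell_y(a,b)$ is a sum $S_w$ of $w$ independent steps. Each step is $\pm1$ with probability $\sqrt{p_0p_1}/\gamma$ apiece and is $0$ otherwise, so it has variance $\nu=2\sqrt{p_0p_1}/\gamma<1$. Thus
\begin{equation}\label{eq:walk}
G(w)=\gamma^w\,\mathbb E\,r^{-|S_w|/2},\qquad H(w)=\gamma^w\,\mathbb E\,\frac1{r^{S_w/2}+r^{-S_w/2}} .
\end{equation}
The constants in our results are
\begin{equation}\label{eq:const}
C_G=\frac1{\sqrt{2\pi\nu}}\sum_{\ell\in\mathbb Z}r^{-|\ell|/2},\qquad
C_H=\frac1{\sqrt{2\pi\nu}}\sum_{\ell\in\mathbb Z}\frac1{r^{\ell/2}+r^{-\ell/2}},
\end{equation}
and their ratio is
\[
\kappa(p)=\frac{C_H}{C_G}=\frac{\sqrt r-1}{\sqrt r+1}\sum_{\ell\in\mathbb Z}\frac1{r^{\ell/2}+r^{-\ell/2}} .
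\]
Comparing the sums term by term gives $1/2<\kappa<1$. As $p\to0$ only $\ell=0$ survives, and $\kappa\to1/2$. As $p\to3/4$ we obtain a Riemann sum, and $\kappa\to\frac12\int_{\mathbb R}dx/(2\cosh x)=\pi/4$.

\begin{lemma}\label{lem:classical}
\begin{enumerate}
\item As $w\to\infty$, $G(w)\sim C_G\gamma^w/\sqrt w$ and $H(w)\sim C_H\gamma^w/\sqrt w$.
\item For all $w\ge0$, each of $G(w)$, $H(w)$, and $\gamma^w\max_\ell\Pr\{S_w=\ell\}$ is within a constant factor of $\gamma^w/\sqrt{w+1}$.
\item There is a $\gamma_*<\gamma$ such that all words $a,b,z$ satisfy
\[
\sum_y\bigl(W(y|a)W(y|b)W(y|z)\bigr)^{1/3}\le\gamma_*^{(d(a,b)+d(b,z)+d(a,z))/3}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The local limit theorem for lattice variables gives $\sqrt{2\pi\nu w}\Pr\{S_w=\ell\}=e^{-\ell^2/(2\nu w)}+o(1)$, uniformly in $\ell$ as $w\to\infty$. With (\ref{eq:walk}) this proves the first two claims.

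Both sides of the third claim factor over positions, so let $n=1$. Apply H\"older's inequality to the three functions $\sqrt{W(\cdot|a)W(\cdot|b)}$, $\sqrt{W(\cdot|b)W(\cdot|z)}$, and $\sqrt{W(\cdot|a)W(\cdot|z)}$. This gives the claim with $\gamma$ in place of $\gamma_*$. The inequality is strict unless $a=b=z$, and there are finitely many triples.
\end{proof}

We also use a standard consequence of Naimark's theorem. If $\{A_b\}$ is a POVM and $Q=\sum_bf_bA_b$ with $f_b\in\mathbb C$, then
\begin{equation}\label{eq:kadison}
QQ^\dagger\le\sum_b|f_b|^2A_b\qquad\text{and}\qquad Q^\dagger Q\le\sum_b|f_b|^2A_b .
\end{equation}

\section{Weight Enumerators of General EAQEC Codes}\label{sec:enum}

\subsection{Reduction to a Classical Channel}

Dense coding and teleportation turn a code for $k$ qubits into a code for $M$ classical messages over $W$; compare Ref.~\cite{LM}. We need the following form of this familiar reduction.

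\begin{lemma}\label{lem:reduce}
For every code there are POVMs $\{A^m_a\}_{a\in\Sigma^n}$ for $m\in\Sigma^k$, and $\{T^l_y\}_{l\in\Sigma^k}$ for $y\in\Sigma^n$, on a finite-dimensional space with normalized trace $\tau$, such that
\begin{equation}\label{eq:model}
P_B=\frac1M\sum_m\sum_{l\ne m}\Pr\{l|m\},\qquad \Pr\{l|m\}=\sum_{a,y}W(y|a)\,\tau(A^m_aT^l_y).
\end{equation}
For a Clifford code, all the operators $A^m_a$ commute.
\end{lemma}

\begin{proof}
Encode half of $\ket\Phi^{\otimes k}$ and call the other half $R$. This gives a state $\rho$ of the channel qubits, Bob's $c$ qubits, and $R$. Its marginal on the last $c+k$ qubits is maximally mixed. Let $\rho_m=P_m^R\rho P_m^R$. Let $\{T^l\}$ be the POVM that decodes and then measures the output and $R$ in the Bell basis. After the noise, it identifies each $\rho_m$ with probability $1-P_B$. Set
\[
A^m_a=2^{c+k-n}P_a\rho_mP_a,\qquad T^l_y=P_yT^lP_y ,
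\]
where $P_a$ and $P_y$ act on the channel qubits. The condition on the marginal gives $\sum_aA^m_a=I$. Moreover $\tau(A^m_aT^l_y)=4^{-n}\tr(P_{a+y}\rho_mP_{a+y}T^l)$, which gives (\ref{eq:model}).

For a Clifford code, $\rho$ is a marginal of a stabilizer state, so it is a linear combination of commuting Pauli operators. Conjugation by Pauli operators changes only the signs of the coefficients.
\end{proof}

We define the weight enumerator of a code by
\[
q_{mm'}(w)=\sum_{d(a,b)=w}\tau(A^m_aA^{m'}_b),\qquad B_w=\frac1M\sum_{m\ne m'}q_{mm'}(w).
\]
Each $q_{mm'}=q_{m'm}$ is a probability distribution, so $\sum_wB_w=M-1$. For a unitary code, $\rho$ is a pure maximally entangled state, and the definition becomes
\begin{equation}\label{eq:Bunitary}
B_w=\sum_{m\ne0}\ \sum_{\wt(e)=w}\bigl|2^{-n}\tr(P_e\bar P_m)\bigr|^2 .
\end{equation}
For maximal-entanglement stabilizer codes this agrees with the $B_w$ in (\ref{eq:LBW}).

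\subsection{The Plotkin Bound and the Obstruction for Even $n$}

The Plotkin bound and the non-existence theorem for even $n$ in Ref.~\cite{LBW} both have versions for general enumerators. The second is an instance of the shadow inequalities of Rains \cite{Rains}.

\begin{lemma}\label{lem:plotkin}
Every code satisfies $\sum_w(w-D)B_w\le0$. Every unitary code with $k=1$ and $n$ even satisfies $B_n\le2$.
\end{lemma}

\begin{proof}
Fix a position $i$, and for $s\in\Sigma$ let $Q_s=\sum_m\sum_{a:\,a_i=s}A^m_a$. Since $\sum_s\tau(Q_s)=M$, we have $\sum_s\tau(Q_s^2)\ge M^2/4$. Hence $\sum_{m,m'}\sum_{a_i\ne b_i}\tau(A^m_aA^{m'}_b)\le3M^2/4$. Sum over $i$ and drop the nonnegative terms with $m=m'$. This gives $\sum_wwB_w\le3nM/4=(M-1)D$.

For the second claim, the operator $\Pi=\sum_mP_m^T\otimes\bar P_m$ on $n+1$ qubits is positive semidefinite. So is $\tilde\Pi=Y^{\otimes(n+1)}\Pi^TY^{\otimes(n+1)}$, which arises from $\Pi$ by negating its Pauli components of odd weight. By (\ref{eq:Bunitary}), the inequality $\tr(\Pi\tilde\Pi)\ge0$ reads $\sum_w(-1)^wB_w\le1$. Since $\sum_wB_w=3$, the even weights have total mass at most $2$.
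\end{proof}

\section{Lower Bounds on the Block Error Probability}\label{sec:lower}

\subsection{Test Vectors}

This subsection and the next apply to any POVMs for which $P_B$ is given by (\ref{eq:model}). Consider the Hilbert space of families of matrices $\xi=(\xi(y,a))_{y,a\in\Sigma^n}$, with inner product $\langle\xi,\eta\rangle=\sum_{y,a}\tau(\xi(y,a)^\dagger\eta(y,a))$. The operators $(\mathsf T^l\xi)(y,a)=\xi(y,a)T^l_y$ form a POVM on this space. For $\theta\ge1$, $m\ne m'$, and $f:\mathbb Z\to\mathbb C$, define
\begin{align*}
\psi^m(y,a)&=\sqrt{W(y|a)}\,(A^m_a)^{1/2},\\
\xi^{mm'}_f(y,a)&=\psi^m(y,a)\sum_b\theta^{d(a,b)-D}f(\ell_y(a,b))\,A^{m'}_b .
\end{align*}
Then $\langle\psi^m,\mathsf T^l\psi^m\rangle=\Pr\{l|m\}$. By (\ref{eq:kadison}),
\begin{equation}\label{eq:norm}
\|\xi^{mm'}_f\|^2\le\sum_wq_{mm'}(w)\,\theta^{2(w-D)}\gamma^w\,\mathbb E\bigl[r^{-S_w/2}|f(S_w)|^2\bigr].
\end{equation}
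We omit the subscript when $f$ is the function $\lambda(\ell)=r^\ell/(1+r^\ell)$. Since $S_w$ is symmetric and $\lambda(\ell)+\lambda(-\ell)=1$, (\ref{eq:walk}) and (\ref{eq:norm}) give
\begin{equation}\label{eq:norm2}
\|\xi^{mm'}\|^2\le\frac12\sum_wq_{mm'}(w)\,\theta^{2(w-D)}H(w).
\end{equation}
For $j=1,2$ let $N_j=\sum_wB_w\theta^{j(w-D)}H(w)$.

\begin{lemma}\label{lem:test}
For all $m\ne m'$,
\begin{equation}\label{eq:pair}
\sum_wq_{mm'}(w)\gamma^w\le C\sqrt n\,P_B .
\end{equation}
Moreover, for every $\theta\ge1$,
\begin{equation}\label{eq:multi}
P_B\ge N_1-\frac12N_2-\frac1{2M}\sum_{m,m',m''\ \mathrm{distinct}}\bigl|\langle\xi^{mm''},\xi^{mm'}\rangle\bigr| .
\end{equation}
\end{lemma}

Inequality (\ref{eq:pair}) is a form of the Nussbaum--Szko{\l}a bound \cite{NS}. For two messages and $\theta=1$, our vectors express the variational formula for the harmonic mean used in Ref.~\cite{CL}.

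\begin{proof}
Let
\[
R^l_{mm'}=\re\langle\psi^m,\mathsf T^l\xi^{mm'}\rangle
=\sum_{y,a,b}\theta^{d(a,b)-D}\frac{W(y|a)W(y|b)}{W(y|a)+W(y|b)}\,\re\tau(A^m_aA^{m'}_bT^l_y).
\]
This is symmetric in $m$ and $m'$, and $\sum_lR^l_{mm'}=\sum_wq_{mm'}(w)\theta^{w-D}H(w)$. We use the inequality $2\re\langle\psi,\mathsf T\xi\rangle\le\langle\psi,\mathsf T\psi\rangle+\langle\xi,\mathsf T\xi\rangle$, valid for $\mathsf T\ge0$.

First take $\theta=1$, and write $\sum_lR^l_{mm'}=\sum_{l\ne m}R^l_{mm'}+R^m_{m'm}$. Then
\[
2\sum_wq_{mm'}(w)H(w)\le MP_B+\|\xi^{mm'}\|^2+\|\xi^{m'm}\|^2 .
\]
By (\ref{eq:norm2}), $\sum_wq_{mm'}(w)H(w)\le MP_B$. Lemma~\ref{lem:classical} now gives (\ref{eq:pair}).

For general $\theta$, put $\xi^m=\sum_{m'\ne m}\xi^{mm'}$. Sum $R^l_{mm'}$ over all $l$ and all $m\ne m'$, and use the symmetry on the terms with $l=m$. We obtain
\begin{align*}
MN_1&=\sum_m\sum_{l\ne m}\re\langle\psi^m,\mathsf T^l(\xi^m+\xi^{ml})\rangle\\
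&\le MP_B+\frac12\sum_m\|\xi^m\|^2+\frac12\sum_m\sum_{l\ne m}\|\xi^{ml}\|^2 .
\end{align*}
Expanding $\|\xi^m\|^2$ and applying (\ref{eq:norm2}) proves (\ref{eq:multi}).
\end{proof}

\subsection{Near-Orthogonality of the Test Vectors}

It remains to bound the cross terms in (\ref{eq:multi}). They involve traces of three non-commuting POVM elements, which need not be positive, so they cannot be treated by counting triples of words. This is the reason for the factor $\theta^{d(a,b)-D}$. We show that $\theta^{d(a,b)}$ costs at most $\theta^{n/2}$, while $\theta^{-D}$ gains at least $\theta^{-3n/4}$.

Let $\mathbb T$ be the circle $|u|=r^{1/4}$ in $\mathbb C$. Call $u\in\mathbb T$ \emph{exceptional} if $\re u=-1$ or $u=-3$. There are at most three exceptional points. For $u\in\mathbb T$ and $b,z\in\Sigma$, define $\varphi^u_{bz}\in\mathbb C^\Sigma$ by
\[
\varphi^u_{bz}(y)=\sqrt{p_1}\;u^{[y=b]}\,\bar u^{[y=z]},
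\]
where $[\cdot]$ is $1$ if the condition holds and $0$ otherwise. Then $\|\varphi^u_{bz}\|^2=\gamma^{[b\ne z]}$, and $\varphi^u_{zz}$ does not depend on $u$.

\begin{lemma}\label{lem:letter}
Let $\Omega\subset\mathbb T$ be a closed set with no exceptional point. There is a $\theta_0>1$ with the following property. For all $\theta\in(1,\theta_0]$, $u\in\Omega$, $v\in\mathbb T$, and $z\in\Sigma$, there are vectors $\alpha_{az}$ and $\alpha'_{bz}$, for $a,b\in\Sigma$, such that
\[
\theta^{[a\ne b]}\langle\varphi^v_{az},\varphi^u_{bz}\rangle=\langle\alpha_{az},\alpha'_{bz}\rangle,\qquad
\|\alpha_{az}\|^2\le\sqrt\theta\,\gamma^{[a\ne z]},\qquad
\|\alpha'_{bz}\|^2\le\sqrt\theta\,\gamma^{[b\ne z]} .
\]
\end{lemma}

\begin{proof}
We use the factorization theorem for Schur multipliers \cite[Chapter 8]{Paulsen}, in its trace-dual form. A square matrix $\Gamma$ can be written as $\Gamma_{ab}=\langle\alpha_a,\alpha'_b\rangle$, with all squared norms at most $t$, if and only if $\re\tr(\Delta\Gamma\Delta'O)\le t$ for all unitary $O$ and all nonnegative diagonal $\Delta,\Delta'$ of Hilbert--Schmidt norm one.

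Fix $z$. Let $K_u$ be the $4\times4$ matrix whose columns are the normalized vectors $\varphi^u_{bz}$. Let $\Gamma=K_v^\dagger K_u$, and let $\Gamma^\circ$ be $\Gamma$ with its diagonal set to zero. We must verify the criterion for $\Gamma+(\theta-1)\Gamma^\circ$ with $t=\sqrt\theta$.

Suppose that it fails along a sequence $\theta\downarrow1$, with witnesses $u,v,\Delta,\Delta',O$. The matrices $K_v\Delta$ and $K_u\Delta'O$ have Hilbert--Schmidt norm one, and their inner product is $\tr(\Delta\Gamma\Delta'O)$. Its real part is therefore at most $1$. The failure then forces this real part to tend to $1$, and it forces $\re\tr(\Delta\Gamma^\circ\Delta'O)>(\sqrt\theta-1)/(\theta-1)$. By compactness, the witnesses have a limit point with $u\in\Omega$ and
\begin{equation}\label{eq:limit}
K_v\Delta=K_u\Delta'O,\qquad \re\tr(\Delta\Gamma^\circ\Delta'O)\ge\tfrac12 .
\end{equation}
We show that the first relation makes the trace vanish.

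Let $\mathcal P\subset\mathbb C^\Sigma$ be the plane of vectors that are constant on $\Sigma\setminus\{z\}$. For $s\in\mathbb C$, let $\mathcal L(s)\subset\mathcal P$ be the line spanned by the vector with entry $\sqrt r$ at $z$ and $s/3$ elsewhere. The vector $\varphi^u_{zz}$ spans $\mathcal L(3)$. For each $b\ne z$, the projection of $\varphi^u_{bz}$ onto $\mathcal P$ spans $\mathcal L(u(u+2))$. These two lines differ, because $u\notin\{1,-3\}$. The differences of the three vectors $\varphi^u_{bz}$ with $b\ne z$ span $\mathcal P^\perp$, because $u\ne1$. Hence $K_u$ is invertible.

If $u=v$, it follows that $\Delta'O=\Delta$. The trace is then $\tr(\Delta\Gamma^\circ\Delta)=0$.

If $u\ne v$, then $u(u+2)\ne v(v+2)$. Otherwise $u+v=-2$, and $|u|=|v|$ would give $\re u=-1$. Choose nonzero $g,g'\in\mathcal P$ with $g\perp\mathcal L(3)$ and $g'\perp\mathcal L(v(v+2))$. Neither is orthogonal to $\mathcal L(u(u+2))$. By (\ref{eq:limit}),
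\[
0=g^\dagger K_v\Delta^2K_v^\dagger g'=g^\dagger K_u\Delta'^2K_u^\dagger g' ,
\]
and the right side is a nonzero multiple of $\sum_{b\ne z}(\Delta'_{bb})^2$. Thus $\Delta'$ is supported at $z$, and every column of $K_v\Delta=K_u\Delta'O$ lies in $\mathcal P$. For $a\ne z$ we have $\varphi^v_{az}\notin\mathcal P$, because $v\ne1$. So $\Delta$ is also supported at $z$, and $\Delta\Gamma^\circ\Delta'=0$.

Both cases contradict (\ref{eq:limit}).
\end{proof}

\begin{lemma}\label{lem:cross}
For every $0<\delta<1$ there is a $\theta_0>1$ such that, if $1<\theta\le\theta_0$, $P_B\le\gamma^D$, and $m,m',m''$ are distinct, then
\[
\bigl|\langle\xi^{mm''},\xi^{mm'}\rangle\bigr|\le C\sqrt\delta\,N_2+C\sqrt n\,\theta^{-n/4}\gamma^D .
\]
\end{lemma}

\begin{proof}
The series $\hat\lambda(u)=\sum_\ell\lambda(\ell)u^{-\ell}$ converges absolutely for $1<|u|<r$. Integrals below are over $\mathbb T$ with normalized arc length. Fourier inversion gives
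\begin{equation}\label{eq:fourier}
\lambda(\ell)=\int\hat\lambda(u)u^\ell\,du,\qquad\text{and}\qquad
\lambda(\ell)=\int\hat\lambda(\bar uv)(\bar uv)^\ell\,dv\quad\text{for each }u\in\mathbb T .
\end{equation}
Obtain $\Omega$ from $\mathbb T$ by deleting open arcs of total measure at most $\delta$ around the exceptional points. Take $\theta_0$ from Lemma~\ref{lem:letter}, decreasing it so that $\theta_0^2\gamma<1$. Split the first integral as $\lambda=\lambda_0+\lambda_1$, where $\lambda_0$ comes from $\Omega$.

By Parseval's identity, $\sum_\ell r^{-\ell/2}|\lambda_1(\ell)|^2\le C\delta$. So (\ref{eq:norm}) and Lemma~\ref{lem:classical} give $\|\xi^{mm'}_{\lambda_1}\|^2\le C\delta N_2$. With (\ref{eq:norm2}), this bounds the contribution of $\lambda_1$ by $C\sqrt\delta N_2$.

By (\ref{eq:fourier}), the contribution of $\lambda_0$ is the integral over $u\in\Omega$ and $v\in\mathbb T$ of the bounded weight $\hat\lambda(u)\hat\lambda(\bar uv)$ times
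\[
\Xi=\sum_{a,b,z}\theta^{d(a,b)+d(a,z)-2D}\,\tau(A^{m''}_zA^m_aA^{m'}_b)\sum_yW(y|a)\,u^{\ell_y(a,b)}(\bar uv)^{\ell_y(a,z)} .
\]
The sum over $y$ factors over positions. Since $r/(u\bar uv)=\bar v$, the factor at position $i$ is
\[
p_1\sum_{y\in\Sigma}\bar v^{[y=a_i]}u^{[y=b_i]}(\bar uv)^{[y=z_i]}=\langle\varphi^v_{a_iz_i},\varphi^u_{b_iz_i}\rangle .
\]
Take tensor products of the vectors in Lemma~\ref{lem:letter}. Then $\theta^{d(a,b)}$ times the sum over $y$ equals $\langle\alpha_{az},\alpha'_{bz}\rangle$, where $\|\alpha_{az}\|^2\le\theta^{n/2}\gamma^{d(a,z)}$ and $\|\alpha'_{bz}\|^2\le\theta^{n/2}\gamma^{d(b,z)}$. Let $j$ index the coordinates of these vectors, and put
\[
Q_{zj}=\sum_a\theta^{d(a,z)-D}\,\overline{\alpha_{az}(j)}\,A^m_a,\qquad Q'_{zj}=\sum_b\alpha'_{bz}(j)\,A^{m'}_b .
\]
Then $\Xi=\theta^{-D}\sum_{z,j}\tau(A^{m''}_zQ_{zj}Q'_{zj})$. The Cauchy--Schwarz inequality and (\ref{eq:kadison}) give
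\begin{align*}
|\Xi|&\le\theta^{-D}\Bigl(\sum_{z,j}\tau(A^{m''}_zQ_{zj}Q_{zj}^\dagger)\Bigr)^{1/2}\Bigl(\sum_{z,j}\tau(A^{m''}_zQ_{zj}'^{\dagger}Q'_{zj})\Bigr)^{1/2}\\
&\le\theta^{n/2-D}\Bigl(\sum_wq_{mm''}(w)\theta^{2(w-D)}\gamma^w\Bigr)^{1/2}\Bigl(\sum_wq_{m'm''}(w)\gamma^w\Bigr)^{1/2}.
\end{align*}
Since $\theta^2\gamma<1$, we have $\theta^{2(w-D)}\gamma^w\le\gamma^w+\gamma^D$. Both sums are therefore at most $C\sqrt n\,\gamma^D$, by (\ref{eq:pair}). Finally, $D\ge3n/4$.
\end{proof}

\subsection{A Converse to the Weight Enumerator Bound}

\begin{theorem}\label{thm:window}
For each fixed $J\ge0$, every code satisfies
\begin{equation}\label{eq:window}
P_B\ge\frac12\sum_{w\ge D-J}B_wH(w)-o\bigl(\gamma^D/\sqrt n\bigr).
\end{equation}
Every Clifford code satisfies the same inequality with $G$ in place of $H$.
\end{theorem}

\begin{proof}
For large $n$ and $w\ge D-J$, Lemma~\ref{lem:classical} gives $H(w)\le G(w)\le C\gamma^w/\sqrt n$. The sum in (\ref{eq:window}) is thus at most $C\gamma^{D-J}/\sqrt n$, and we may assume that $P_B\le\gamma^D$.

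Fix $\delta$ and then $\theta$ as in Lemma~\ref{lem:cross}, and put $x_w=\theta^{w-D}$. Lemmas~\ref{lem:test} and~\ref{lem:cross} give
\[
P_B\ge\sum_wB_wH(w)\Bigl[x_w-\bigl(\tfrac12+C\sqrt\delta\bigr)x_w^2\Bigr]-o\bigl(\gamma^D/\sqrt n\bigr).
\]
For small $\delta$ the bracket is nonnegative when $w\le D$, so we may drop the terms with $w<D-J$. The bracket equals $\frac12-\frac12(x_w-1)^2-C\sqrt\delta\,x_w^2$. The remaining terms therefore fall short of $\frac12\sum_{w\ge D-J}B_wH(w)$ by at most
\[
C\,\frac{\gamma^D}{\sqrt n}\Bigl(\sup_{j\ge-J}\gamma^j(\theta^j-1)^2+\sqrt\delta\,\gamma^{-J}\Bigr).
\]
The expression in parentheses does not depend on $n$. It becomes arbitrarily small when we take $\delta$ small and then $\theta$ close to $1$. This proves (\ref{eq:window}).

For a Clifford code, diagonalize all the $A^m_a$ together. Pick a basis vector $i$ uniformly at random. Pick codewords $a_m$ independently, with $\Pr\{a_m=a\}=\bra iA^m_a\ket i$, and decode $y$ as $l$ with probability $\bra iT^l_y\ket i$. This expresses $P_B$ and every $B_w$ as averages over classical codes. The claimed inequality is linear, so it suffices to prove it for one classical code, and we may again assume that $P_B\le\gamma^D$. By (\ref{eq:pair}), all distances are then at least $D-C\log n$. With $W_m=W(y|a_m)$,
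\[
MP_B\ge\sum_y\Bigl(\sum_mW_m-\max_mW_m\Bigr)
\ge\sum_y\Bigl(\sum_{\{m,m'\}}\min\{W_m,W_{m'}\}-\sum_{\{m,m',m''\}}\min\{W_m,W_{m'},W_{m''}\}\Bigr).
\]
The second inequality holds because the $(j+1)$th largest $W_m$ is counted $j-\binom j2\le\min\{j,1\}$ times on the right. The pairs contribute $\frac M2\sum_wB_wG(w)$. By Lemma~\ref{lem:classical}, the triples contribute at most $C\gamma_*^{D-C\log n}=o(\gamma^D/\sqrt n)$.
\end{proof}

\begin{corollary}\label{cor:lower}
Every code has $P_B\ge(1-o(1))C_HE_n$, and every Clifford code has $P_B\ge(1-o(1))C_GE_n$. For unitary codes with $k=1$ and $n$ even, both bounds hold with the additional factor $(2+\gamma^{-1})/3$.
\end{corollary}

\begin{proof}
We may assume that $P_B\le C\gamma^D/\sqrt n$. Then (\ref{eq:pair}) gives $\sum_wB_w\gamma^{w-D}\le C$. Put $s_J=\sum_{|w-D|\le J}B_w\gamma^{w-D}$. For each fixed $J$, Theorem~\ref{thm:window} and Lemma~\ref{lem:classical} give
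\[
P_B\ge\tfrac12\bigl(C_Hs_J-o(1)\bigr)\gamma^D/\sqrt D,
\]
with $C_G$ in place of $C_H$ for Clifford codes.

Let $\beta=\ln(1/\gamma)$ and $J\ge1/\beta$. The function $1-\beta j$ is at most $\gamma^j$ for all $j$. It is negative for $j>J$, and it is at most $(1+\beta J)\gamma^J\gamma^j$ for $j<-J$. Hence, by Lemma~\ref{lem:plotkin},
\[
s_J\ge\sum_wB_w\bigl(1-\beta(w-D)\bigr)-C(1+\beta J)\gamma^J\ge M-1-C(1+\beta J)\gamma^J .
\]
For a unitary code with $k=1$ and $n$ even, we have $D=n$ and $B_n\le2$. The weights below $n-J$ have total mass at most $C\gamma^J$, so $s_J\ge2+\gamma^{-1}-C\gamma^J$. Taking $J$ large proves the claims.
\end{proof}

\section{Codes That Attain the Bounds}\label{sec:codes}

\subsection{The Construction}

For an $n$-qubit operator $O$, write $\ket O=(O\otimes I)\ket\Phi^{\otimes n}$. Given unitaries $U_m$ for $m\in\Sigma^k$, let $\varepsilon$ be the least average error in discriminating the states
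\[
\omega_m=\sum_eW(e|0)\ket{P_eU_m}\bra{P_eU_m}.
\]

\begin{lemma}\label{lem:code}
There is a code with $n+k$ ebits and $P_B=\varepsilon$. It is Clifford if $U_m=P_{x_m}$ for an additive map $m\mapsto x_m$. If the $U_m$ are, up to phases, the logical operators of a unitary code, then that code itself has $P_B=\varepsilon$ with a suitable decoder.
\end{lemma}

\begin{proof}
The first code uses teleportation, as in Ref.~\cite{Grassl}. Alice measures her input and $k$ ebit halves in the Bell basis and obtains a uniform $m$. She applies $U_m$ to $n$ further ebit halves and sends them. Bob guesses $m$ and applies the corresponding Pauli correction. A logical error occurs exactly when his guess is wrong. In the additive case the encoder consists of a Bell-basis rotation, controlled Pauli gates, and discarding.

For a unitary code, the noisy versions of the states $\rho_m$ in Lemma~\ref{lem:reduce} equal $\omega_m$ up to a fixed unitary. By averaging, an optimal POVM for them can be taken of the form $T^l=P_l^RT^0P_l^R$. The condition $\sum_lT^l=I$ says that $\tr_RT^0=2^{-k}I$. Thus $T^0$ is the normalized Choi operator of a unital completely positive map. The adjoint of this map is a decoder with entanglement fidelity $1-\varepsilon$.
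\end{proof}

The three-qubit repetition code has logical operators $\bar X=XXX$, $\bar Y=-YYY$, and $\bar Z=ZZZ$. If we apply the gate $V=(X+Y+Z)/\sqrt3$ before encoding, the logical operators become
\begin{equation}\label{eq:twist}
\tilde P=\tfrac23(\bar X+\bar Y+\bar Z)-\bar P\quad\text{for }P\in\{X,Y,Z\},\qquad\tilde I=I .
\end{equation}
Every Pauli component of $\tilde X$, $\tilde Y$, and $\tilde Z$ still has weight three. Given words $x_m\in\Sigma^{n'}$ and $t_m\in\Sigma^{n''}$ with $n'+3n''=n$, we use the unitaries
\begin{equation}\label{eq:U}
U_m=P_{x_m}\otimes\tilde P_{t_m(1)}\otimes\cdots\otimes\tilde P_{t_m(n'')} .
\end{equation}

The gain has a simple source. With Pauli operators alone, two corrupted codewords $\ket{P_eU_m}$ and $\ket{P_{e'}U_{m'}}$ are either orthogonal or parallel. The blocks (\ref{eq:twist}) spread the same total squared overlap over many pairs. For two unit vectors with overlap of modulus $s$, the least sum of the two error probabilities is $1-\sqrt{1-s^2}$. This equals $s^2$ when $s=1$, but only about $s^2/2$ when $s$ is small.

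\begin{example}
Let $k=1$, $n=6$, and $U_P=P^{\otimes3}\otimes\tilde P$. Among corrupted codewords with errors of weight at most three, overlaps occur only between errors of weight three with complementary supports. Errors lying entirely in one half give four clusters, each of six vectors spanning three dimensions. The other overlaps form $324$ isolated pairs, $108$ with $s=1/3$ and $216$ with $s=2/3$. Hence, as $p\to0$,
\[
\varepsilon=\tfrac14\Bigl[12+108\bigl(1-\tfrac{\sqrt8}3\bigr)+216\bigl(1-\tfrac{\sqrt5}3\bigr)\Bigr]p_1^3+O(p^4)\approx18.3\,p_1^3 .
\]
The repetition code $U_P=P^{\otimes6}$ has $\varepsilon=30\,p_1^3+O(p^4)$.
\end{example}

\subsection{The Block Error Probability of the Construction}

For positive matrices $\rho$ and $\sigma$, the least value of $\tr\rho(I-T)+\tr\sigma T$ over $0\le T\le I$ is $\err(\rho,\sigma)=\frac12(\tr\rho+\tr\sigma-\|\rho-\sigma\|_1)$ \cite{Hel}. Suppose that $\rho$ and $\sigma$ are positive definite, with eigenvalues $\mu_i$, $\mu'_j$ and orthonormal eigenvectors $e_i$, $e'_j$. Put
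\[
h(\rho,\sigma)=\sum_{i,j}|\langle e_i,e'_j\rangle|^2\frac{\mu_i\mu'_j}{\mu_i+\mu'_j}.
\]
It is known that $h\le\err\le2h$ \cite[Theorem 4.2]{CL}. As a tool, we need an upper bound whose leading coefficient is one.

\begin{lemma}\label{lem:helstrom}
If all eigenvalues of $\rho$ and $\sigma$ lie in $[\mu_-,\mu_+]$ with $\mu_->0$, then
\[
\err(\rho,\sigma)\le h(\rho,\sigma)+C\bigl(1+\ln(\mu_+/\mu_-)\bigr)^2\,\tr\bigl[(\rho^{1/4}\sigma^{1/4})^2\bigr].
\]
\end{lemma}

\begin{proof}
For $s>0$ let $F=\rho(s+i\rho)^{-1}$ and $F'=\sigma(s-i\sigma)^{-1}$. Then
\[
I+i(\rho-\sigma)/s=(I+i\rho/s)(I-FF')(I-i\sigma/s).
\]
Take determinants and use $\int_0^\infty\ln|1+ix/s|\,ds=\pi|x|/2$ for real $x$. Since $\|FF'\|<1$, we obtain
\[
\err(\rho,\sigma)=-\frac1\pi\int_0^\infty\ln|\det(I-FF')|\,ds=\frac1\pi\int_0^\infty\sum_{j\ge1}\frac{\re\tr[(FF')^j]}{j}\,ds .
\]
The term $j=1$ equals $h(\rho,\sigma)$, because $\int_{\mathbb R}ds/((s+i\mu)(s-i\mu'))=2\pi/(\mu+\mu')$ and the real part of the integrand is even.

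Let $K=|F|^{1/2}|F'|^{1/2}$, so that $\|K\|^2\le\mu_+^2/(s^2+\mu_+^2)$. As $F$ and $F'$ are normal, $\tr[(FF')^j]=\tr[(OKO'K^\dagger)^j]$ for some unitaries $O,O'$. For $j\ge2$, H\"older's inequality bounds its modulus by $\|K\|_4^4\|K\|^{2(j-2)}$. The terms with $j\ge2$ therefore sum to at most $\|K\|_4^4\,(1+\ln(1+\mu_+^2/s^2))$.

Put $\phi(s)=\min\{1/\mu_-,\,1/s,\,\mu_+^3/s^4\}$. For $\mu\in[\mu_-,\mu_+]$ we have $\min\{1,\mu/s\}^4\le\phi(s)\mu$. Hence $|F|\le(\phi(s)\rho)^{1/4}$ and $|F'|\le(\phi(s)\sigma)^{1/4}$. The function $\tr[(QQ')^2]$ is monotone in each of its positive arguments, so
\[
\|K\|_4^4=\tr\bigl[(|F||F'|)^2\bigr]\le\phi(s)\,\tr\bigl[(\rho^{1/4}\sigma^{1/4})^2\bigr].
\]
Splitting the integral at $\mu_-$ and $\mu_+$ gives $\int_0^\infty\phi(s)(1+\ln(1+\mu_+^2/s^2))\,ds\le C(1+\ln(\mu_+/\mu_-))^2$.
\end{proof}

\begin{theorem}\label{thm:upper}
There is a $\zeta<1$, depending only on $p$, with the following property. Let $1\le L\le\sqrt n$. Suppose that for all $m\ne m'$ the words in (\ref{eq:U}) satisfy $d(t_m,t_{m'})=L$ and $w_{mm'}:=d(x_m,x_{m'})+3L\ge D-1$. Then
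\[
\varepsilon\le\frac1M\sum_{\{m,m'\}}H(w_{mm'})+\bigl(CL^3\zeta^L+o(1)\bigr)\frac{\gamma^D}{\sqrt n}.
\]
\end{theorem}

\begin{proof}
Bob measures the first $n'$ pairs in the Bell basis and obtains $y$ with probability $W_m=W(y|x_m)$. He keeps the two messages with the largest $W_m$. He then decides between them by the optimal measurement on the three-qubit blocks.

The true message is dropped only if two others are at least as likely. By Lemma~\ref{lem:classical}, this has probability at most $C\gamma_*^{D-1-3L}=o(\gamma^D/\sqrt n)$. The remaining error is at most
\[
\frac1M\sum_{\{m,m'\}}\sum_y\err(W_m\rho,W_{m'}\sigma),
\]
where $\rho$ and $\sigma$ are the states, under $m$ and $m'$, of the $L$ blocks on which $t_m$ and $t_{m'}$ differ. The other blocks form a common tensor factor and play no role.

Fix a pair and put $w=w_{mm'}$. Let $U$ and $U'$ be its two unitaries on these $3L$ qubits. The eigenvectors of $\rho$ and $\sigma$ are $\ket{P_eU}$ and $\ket{P_{e'}U'}$, with eigenvalues $W(e|0)$ and $W(e'|0)$. Their squared overlap depends only on $e+e'$. As a function of $e+e'$, it is a probability distribution on words of weight $3L$. Therefore
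\begin{equation}\label{eq:main}
\sum_yh(W_m\rho,W_{m'}\sigma)=H(w).
\end{equation}

Next we show that the two states $\rho_1,\sigma_1$ of a single block do not commute. After a unitary on Bob's side, we may assume that the block's unitaries are $I$ and $\tilde P\ne I$. Let $\Pi$ project onto the span of the $\ket{P_e}$ with $\wt(e)=2$, and let $\Pi'$ project onto the span of the $\ket{P_e\tilde P}$ with $\wt(e)=1$. These are spectral projections of $\rho_1$ and $\sigma_1$. Let $s\in\{-1/3,2/3\}$ be the coefficient of $XXX$ in $\tilde P$. Then $\Pi\ket{X_1\tilde P}=s\ket{IXX}$. If $\Pi$ and $\Pi'$ commuted, $\ket{IXX}$ would lie in the range of $\Pi'$. But $\Pi'\ket{IXX}=s\ket{X_1\tilde P}$ has norm less than one.

The description of the overlaps gives $\tr(\rho_1^{1/2}\sigma_1^{1/2})=\gamma^3$. Consequently, for some $\zeta<1$,
\begin{equation}\label{eq:four}
\tr\bigl[(\rho_1^{1/4}\sigma_1^{1/4})^2\bigr]=\gamma^3-\tfrac12\bigl\|[\rho_1^{1/4},\sigma_1^{1/4}]\bigr\|_2^2\le\zeta\gamma^3,
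\qquad\text{so}\qquad
\tr\bigl[(\rho^{1/4}\sigma^{1/4})^2\bigr]\le\zeta^L\gamma^{3L}.
\end{equation}

Choose a constant $\Lambda$ with $r^{-\Lambda/2}\le\zeta\gamma^3$, and group the outcomes $y$ by $\ell=\ell_y(x_m,x_{m'})$. By Lemma~\ref{lem:classical}, the sum of $\sqrt{W_mW_{m'}}$ over each group is at most $C\gamma^{w-3L}/\sqrt n$. For $|\ell|\le\Lambda L$, apply Lemma~\ref{lem:helstrom} with $\mu_+/\mu_-\le r^{(\Lambda+3)L}$. By (\ref{eq:main}) and (\ref{eq:four}), these groups contribute at most $H(w)+CL^3\zeta^L\gamma^w/\sqrt n$. For $|\ell|>\Lambda L$, use
\[
\err(W_m\rho,W_{m'}\sigma)\le\min\{W_m,W_{m'}\}=r^{-|\ell|/2}\sqrt{W_mW_{m'}} .
\]
These groups contribute at most $C\zeta^L\gamma^w/\sqrt n$. Since $w\ge D-1$, the theorem follows.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $k\ge1$ and $0<p<3/4$, and let $n\to\infty$ through multiples of $(4^k-1)/3$. Then
\[
\inf_{\text{all codes}}P_B\sim C_H\,\frac{4^k-1}{2}\,\frac{\gamma^D}{\sqrt D},\qquad
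\inf_{\text{Clifford codes}}P_B\sim C_G\,\frac{4^k-1}{2}\,\frac{\gamma^D}{\sqrt D}.
\]
In both cases $n+k$ ebits suffice.
\end{theorem}

\begin{proof}
The lower bounds are in Corollary~\ref{cor:lower}. The quaternary simplex code is additive and has length $(M-1)/3$. It has $M$ words, at mutual distance $M/4$. Repeating it $s=3n/(M-1)$ times gives words $x_m$ of length $n$ at mutual distance $D$. For $U_m=P_{x_m}$, maximum-likelihood decoding and the union bound give $\varepsilon\le\frac{M-1}2G(D)$. By Lemma~\ref{lem:code}, this settles the Clifford case.

For the general case, let $x_m$ consist of $s-3j$ copies of the simplex codeword, and let $t_m$ consist of $j$ copies. Then $L=jM/4$ and $w_{mm'}=D$. Let $j\to\infty$ with $L\le\sqrt n$, and apply Theorem~\ref{thm:upper} and Lemma~\ref{lem:code}.
\end{proof}

\subsection{Maximal-Entanglement Repetition Codes for Odd and Even $n$}

For $k=1$ the construction needs no more entanglement than the repetition codes of Refs.~\cite{LB,LBW}. Those codes have logical operators $X^{\otimes n}$ and $Z^{\otimes n}$ for odd $n$, and $X^{\otimes(n-1)}\otimes I$ and $Z^{\otimes n}$ for even $n$.

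For $3L<n$, define a code $\mathcal C_{n,L}$ in three steps. First, encode with the repetition code of length $n-2L$. Second, apply $V$ to $L$ of the output qubits, avoiding the last one. Third, encode each of these $L$ qubits with the three-qubit repetition code. This is a unitary code with $n-1$ ebits, and its encoder has $L$ non-Clifford gates. By (\ref{eq:Bunitary}), it has the same weight enumerator as the repetition code $\mathcal C_{n,0}$.

\begin{theorem}\label{thm:rep}
Let $k=1$ and fix $0<p<3/4$. Put $b_n=3$ for odd $n$ and $b_n=2+\gamma^{-1}$ for even $n$. As $n\to\infty$,
\[
\inf_{\text{unitary codes}}P_B\sim\frac{b_nC_H}2\,\frac{\gamma^n}{\sqrt n}.
\]
With optimal decoding, $\mathcal C_{n,L}$ is within a factor $1+CL^3\zeta^L+o(1)$ of this value for $1\le L\le\sqrt n$. The repetition code $\mathcal C_{n,0}$ has $P_B\sim\frac12b_nC_G\gamma^n/\sqrt n$, which is asymptotically optimal among unitary Clifford codes.
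\end{theorem}

\begin{proof}
The lower bounds are in Corollary~\ref{cor:lower}. Up to phases and the order of the qubits, the logical operators of $\mathcal C_{n,L}$ have the form (\ref{eq:U}). For odd $n$, all six distances $w_{mm'}$ equal $n$. For even $n$, four equal $n$ and two equal $n-1$. The upper bounds follow from Lemmas~\ref{lem:classical} and~\ref{lem:code}, together with Theorem~\ref{thm:upper} for $L\ge1$ and the union bound for $L=0$.
\end{proof}

\begin{remark}
For every $\eta>0$, some $L=O(\log(1/\eta))$ brings $\mathcal C_{n,L}$ within a factor $1+\eta$ of the optimum for all large $n$. The implied constant depends on $p$, but the encoder of $\mathcal C_{n,L}$ does not.
\end{remark}

\section{Discussion}\label{sec:disc}

We determined the leading term of the optimal block error probability for a fixed number of qubits on the depolarizing channel, at all lengths divisible by $(4^k-1)/3$. The Plotkin bound and the Bhattacharyya parameter of Ref.~\cite{LBW} govern arbitrary ebit-assisted codes. Clifford encoders achieve the right order $\gamma^D/\sqrt n$, but they miss the optimal constant at every $0<p<3/4$. Among unitary codes with $k=1$, the penalty for even $n$ is the same with and without non-Clifford gates.

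Three questions remain open. First, our lower bound uses the trace $\tau$, and hence the assumption that the shared state is maximally entangled. We do not know whether another shared state can reduce the error for $k=1$. Second, for $k\ge2$ we have not determined the leading constant at the other lengths, or under the restriction $c\le n-k$. Third, the constants in Lemma~\ref{lem:letter} come from a compactness argument. An explicit version might extend Theorem~\ref{thm:window} to codes of positive rate.

\end{document}
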